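# Generic stability and sensitivity for optimal control problems with control-state and pure state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimal control problems with mixed constraints, pure state constraints of any order, and boundary conditions. The data are analytic (or $C^2$ and definable), the control sets are bounded and satisfy a Mangasarian–Fromovitz condition, and the dependence on a time-varying parameter is strong. For $\alpha<1$, we add an arbitrarily small Gaussian perturbation of class $C^\alpha$ to a parameter of class $C^\alpha$. Almost surely, every normal extremal then touches the state constraints at finitely many times and is Lipschitz stable, with controls measured in $L^1$. Its state, adjoint and integrated control are Fréchet differentiable with respect to Lipschitz variations of the parameter. If the relaxed problem is feasible, bounded and normal, the original problem has a unique global solution with these properties. Neither linear independence nor coercivity is assumed. The result is false for $\alpha=1$.

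## 1. Introduction

A property of a parametric optimization problem will be called *generic* if it holds with probability one after an arbitrarily small random perturbation of the parameter. We are interested in existence and uniqueness of solutions, and in their Lipschitz continuity and differentiability as functions of the parameter.

For mathematical programs, stability theory has two halves. Robinson [25] showed that linear independence and a strong second order condition imply Lipschitz stability. Spingarn and Rockafellar [27] showed that, for sufficiently smooth data, these conditions hold at all local solutions for almost all linear perturbations. A semialgebraic version is in [14].

In optimal control the first half is well developed. For mixed control-state constraints, Malanowski [21], building on [12], proved that linear independence, controllability and coercivity imply Lipschitz stability and Bouligand differentiability. He also proved that they are necessary if the data depend *strongly* on the parameter, and he singled out pure state constraints as the main unresolved case. State constraints of first and second order are treated, under independence and coercivity conditions, in [6, 11, 17, 22]. For bang-bang controls, estimates in $L^1$ follow from growth conditions [15, 19, 24]. All these hypotheses concern the unknown solution.

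Much less is known about the second half. Well-posedness is generic in the sense of Baire category for certain nonconvex problems [29] and for affine problems [10], but no Lipschitz estimate results. Generic uniqueness and conjugate points are studied in [7] for unconstrained control-affine systems with a uniformly convex cost. Moreover, the literal analogue of [27] is false: in Section 10 the linear independence condition of [21] fails on an open set of continuous parameters.

Our purpose is to show that stability itself is nevertheless generic. Strong dependence on the parameter, which in [21] makes the classical conditions necessary, here makes it possible to do without them. We assume definable $C^2$ data, bounded control sets and a Mangasarian–Fromovitz condition for the mixed constraints. We prove that, generically in $C^\alpha$ for each $\alpha<1$, and also in $L^\infty$:

- every normal extremal satisfies a Lipschitz estimate at the given parameter under all uniformly small perturbations, with controls measured in $L^1$;
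- under Lipschitz variations of the parameter it has a locally unique Lipschitz continuation, which is Fréchet differentiable at that parameter (the control in integrated form);
- if the relaxed problem is feasible, bounded and normal, the original nonconvex problem has exactly one solution, and this solution has the same properties.

The number and orders of the state constraints are arbitrary. Both the range $\alpha<1$ and the norm $L^1$ are optimal.

Section 2 states the problem. Section 3 describes where the minimizer of the Hamiltonian switches, and Section 4 bounds the time that a Lipschitz curve can spend near these sets. Section 5 deduces regularity of the Hamiltonian flow. Section 6 reduces the state constraints to finitely many times, and Section 7 applies a Sard argument to the resulting shooting equation. Sections 8 and 9 contain the local and global results, and Section 10 the counterexamples. The principal theorem is stated in Section 11.

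We write $\|\cdot\|_s$ for the $L^s$ norm and $\|x\|_{1,s}=\|x\|_\infty+\|\dot x\|_s$. For measures, $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_{1,\infty}$. The Lebesgue measure of $E$ is $|E|$, and an upper asterisk on a matrix denotes transposition. The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

## 2. Problem formulation and assumptions

Let $\mathcal X\subset\mathbb R^n$ and $G\subset\mathbb R^r$ be open and let $U_0\subset\mathbb R^m$ be closed. A parameter is a quadruple
$$h=(w,d,a,c)\in L^\infty(0,1;\mathbb R^r)\times C([0,1];\mathbb R^q)\times\mathbb R^{n'}\times\mathbb R^{2n}.$$
It is *admissible* if $w$ takes values in a compact subset of $G$. The norms $\|h\|_\infty$ and $\|h\|_{1,\infty}$ are the sums of the corresponding norms of the four components. With $\mathbf x=(x(0),x(1))$, consider the following problem for trajectories in $\mathcal X$.

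$(\mathrm O)_h$ Minimize
$$\int_0^1\varphi(x,u,w)\,dt+\psi(\mathbf x)+\langle c,\mathbf x\rangle\tag{2.1}$$
subject to
$$\dot x=f(x,u,w),\qquad \xi(\mathbf x)=a,\tag{2.2}$$
$$u\in U(x,w):=\{u\in U_0\mid\theta(x,u,w)\le0\}\quad\text{for a.a. }t,\tag{2.3}$$
$$g(x(t))\le d(t)\quad\text{for all }t.\tag{2.4}$$

Here $\theta$ has $l$ components, and $l=0$ or $q=0$ is allowed. There are three standing assumptions.

**(I)** The functions $\varphi,f,\theta,g,\psi,\xi$ are of class $C^2$, and $D\xi$ has full row rank. The restrictions of $\varphi,f,\theta,U_0$ to compact boxes are definable in a fixed o-minimal structure on the real field.

Real analytic functions and a semianalytic set $U_0$, such as a box or a finite set, are definable in this sense. We use freely cell decomposition, definable choice, the monotonicity theorem and finiteness of the set of critical values [13].

**(II)** The sets $U(x,w)$ are nonempty and locally uniformly bounded on $\mathcal X\times G$. If $u\in U(x,w)$, $\nu\ge0$, $\langle\nu,\theta\rangle=0$ and $-D_u\theta^*\nu\in N_{U_0}(u)$, then $\nu=0$.

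Here $N_{U_0}$ is the limiting normal cone. Put $z=(x,p)$, $b=(u,\nu)$ and
$$y=(z,w)\in\mathcal Y:=\mathcal X\times\mathbb R^n\times G\subset\mathbb R^N.$$
For $\lambda\ge0$ define
$$\mathcal H_\lambda(y,b)=\lambda\varphi+\langle p,f\rangle+\langle\nu,\theta\rangle,\qquad V_\lambda=(f,-D_x\mathcal H_\lambda).$$
Let $H_\lambda(y)$ be the minimum of $\lambda\varphi+\langle p,f\rangle$ over $U(x,w)$. Let $S_\lambda(y)$ be the set of pairs $(u,\nu)$ such that $u$ attains this minimum, $\nu\ge0$, $\langle\nu,\theta\rangle=0$ and $-D_u\mathcal H_\lambda\in N_{U_0}(u)$. The subscript is omitted when $\lambda=1$.

Assumption (II) has the following standard consequences [26, Chapters 6, 9, 10]. The mappings $U$ and $H_\lambda$ are locally Lipschitz. The sets $S_\lambda(y)$ are nonempty, compact and upper semicontinuous in $(\lambda,y)$. For $(x,w)$ in a compact set,
$$|\nu|\le C(\lambda+|p|)\quad\text{on }S_\lambda(y).\tag{2.5}$$
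Finally, the Clarke gradient of $H_\lambda$ lies in the convex hull of the gradients of $\mathcal H_\lambda(\cdot,b)$, $b\in S_\lambda(y)$.

**(III)** (*Strong dependence*) For each $y\in\mathcal Y$, the mapping $b\mapsto D_w\mathcal H(y,b)$ is injective on $S(y)$, and its derivative has rank $m+l$ at each point of $S(y)$.

This holds if $w=(w^1,w^2,w^3)$, where $w^1$ enters only through a term $\langle w^1,u\rangle$ in $\varphi$, and $w^2$ only as a summand of $\theta$.

The optimality system for $\zeta=(x,p,\varrho,\mu)$, where $p$ has bounded variation, $\mu$ is a vector measure and $y=(z,w)$, is
$$dz=v\,dt-(0,Dg(x)^*d\mu),\qquad v(t)\in\operatorname{co}V_\lambda(y(t),S_\lambda(y(t))),\tag{2.6}$$
$$\xi(\mathbf x)=a,\qquad(-p(0-),p(1+))=\lambda(\nabla\psi(\mathbf x)+c)+D\xi(\mathbf x)^*\varrho,\tag{2.7}$$
$$g(x)\le d,\qquad\mu\ge0,\qquad\textstyle\int\langle g(x)-d,d\mu\rangle=0.\tag{2.8}$$
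A solution with $\lambda=1$ is called an *extremal*. A solution with $\lambda=0$ and $(\varrho,\mu)\ne0$ is an *abnormal extremal*. An extremal is *ordinary* if $S(y(t))$ is a single pair $(u(t),\nu(t))$ for a.a. $t$. Its *contact set* is $\{(i,t)\mid g^i(x(t))=d^i(t)\}$.

The *relaxed problem* is obtained by replacing the set $(\varphi,f)(x,U(x,w),w)$ by its convex hull. The state of an extremal is feasible for it, with relaxed cost
$$J(\zeta,h)=\int_0^1(H(y)-\langle p,\dot x\rangle)\,dt+\psi(\mathbf x)+\langle c,\mathbf x\rangle.\tag{2.9}$$
Conversely, *every solution of the relaxed problem is the state of an extremal or of an abnormal extremal*. This is the Hamiltonian inclusion for convex-valued Lipschitz differential inclusions with state constraints [28, Chapter 10], combined with the above bound on the Clarke gradient.

We now define the random parameter. Fix $\alpha\in[0,1)$ and a reference parameter $h_0$ with $w_0\in C^\alpha$. For $\alpha=0$, $w_0$ need only be a bounded Borel function. Fix any amplitude $\varsigma>0$ and any $\beta$ with
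$$\alpha<\beta<1/(2-\alpha).\tag{2.10}$$
This interval is nonempty because $(1-\alpha)^2>0$. Let $\vartheta(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\vartheta(s)=0$ otherwise. With independent standard Gaussian variables $\gamma_{ki}$, put
$$W=\sum_{k\ge0}W_k,\qquad W_k(t)=\varsigma2^{-k\beta}\sum_{i=0}^{2^k}\gamma_{ki}\,\vartheta(2^kt-i).\tag{2.11}$$
For every $t$, the variance of $W_k(t)$ is $\varsigma^22^{-2k\beta}$. The variable $\bar\gamma=\sup_{k,i}|\gamma_{ki}|/\sqrt{k+1}$ satisfies $\mathbb P(\bar\gamma>s)\le Ce^{-s^2/2}$, and $\|W\|_{C^\alpha}\le C\bar\gamma$.

**Definition 2.1.** The *random parameter* $h=(w,d,a,c)$ is obtained from $h_0$ by adding a copy of $W$ to each component of $w_0$ and $d_0$, and a centered Gaussian variable of variance $\varsigma^2$ to each component of $a_0$ and $c_0$. All these summands are independent.

In Sections 4–9, $h$ denotes the random parameter, and assertions about $(\mathrm O)_h$ refer to the event that $h$ is admissible.

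*Bibliographical note.* The rank condition in (III) corresponds to the rows for $\theta$ and $D_u\mathcal H$ in the strong dependence condition (A4) of [21]. Testing genericity by all translates of one probability measure is the idea of prevalence [18].

## 3. The pointwise problem

Fix a compact set $Q\subset\mathcal Y$. Choose $\varepsilon_Q>0$ and a finite union $Q'\subset\mathcal Y$ of compact boxes whose interior contains the closed $\varepsilon_Q$-neighborhood of $Q$. The graph of $S$ over $Q'$ is compact and definable. Let $|b|\le R$ on it, and fix a definable selection $b(y)\in S(y)$.

**Lemma 3.1.** *Along each $C^1$ curve $(y(s),b(s))$ in the graph of $S$,*
$$\frac d{ds}H(y)=\langle\nabla_y\mathcal H(y,b),y'\rangle.\tag{3.1}$$

*Proof.* Since $H(y)=\mathcal H(y,b)$, we must show that $\langle D_u\mathcal H,u'\rangle+\langle\theta,\nu'\rangle=0$. If $\theta^i<0$ at a point of the curve, then $\nu^i=0$ nearby, so the second term vanishes.

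Take a Whitney stratification of $U_0$ in a large box. The cone $N_{U_0}(u)$ is orthogonal to the stratum through $u$ [5]. The velocity $u'(s)$ is tangent to this stratum unless $s$ is isolated in its preimage, which happens for countably many $s$. By continuity the first term vanishes as well. ∎

A *switching function with constant $M$* is a function
$$\sigma(y)=y^\iota-\Gamma(\hat y),$$
where $y^\iota$ is one of the components of $w$, the vector $\hat y\in\mathbb R^{N-1}$ collects all other components of $y$, and $\Gamma$ is $M$-Lipschitz on $\mathbb R^{N-1}$. Let $\Sigma$ be the set of $y\in Q'$ for which $S(y)$ is not a singleton. For $1\le j\le m+l$ and $|\tau|\le R$ put
$$\Sigma_{j\tau}=\Sigma\cup\{y\in Q'\mid b^j(y)=\tau\}.$$

**Lemma 3.2.** *There are $M$, an integer $\bar\imath$ and switching functions $\sigma_{ij\tau}$ with constant $M$, definable jointly in $(\tau,y)$, such that for all but finitely many $\tau$,*
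$$\Sigma_{j\tau}\subset\bigcup_{i\le\bar\imath}\{\sigma_{ij\tau}=0\}.$$

*Proof.* Let $\mathcal B=D_b\nabla_y\mathcal H(y,b)$. For $y\in Q'$ and $b,b'\in S(y)$, consider the vectors
$$\nabla_y\mathcal H(y,b)-\nabla_y\mathcal H(y,b')\quad(b\ne b'),\qquad\mathcal Bv\quad(v\ne0).\tag{3.2}$$
By (III) their $w$-parts are nonzero. As $b-b'\to0$, normalized vectors of the first kind accumulate at normalized vectors of the second kind. By compactness there is $\kappa\in(0,1]$ such that every normalized vector (3.2) has a $w$-component of modulus at least $\kappa$.

We assign such a unit vector $\mathbf n(y)$ to each $y\in\Sigma_{j\tau}$, definably in $(\tau,y)$. On $\Sigma$ we use the first kind, with two distinct definable selections $b,b'$.

For the other points, partition the graph of $S$ into $C^2$ cells and discard the finitely many critical values $\tau$ of $b^j$ on these cells. By (3.1), the form $\langle\nabla_y\mathcal H,dy\rangle$ is exact on each cell. Hence any two tangent vectors of the cell at $(y,b(y))$ satisfy
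$$\langle\mathcal B\dot b_1,\dot y_2\rangle=\langle\mathcal B\dot b_2,\dot y_1\rangle.$$
Thus the pairs $(\mathcal B^*\dot y,\dot b)$ form an isotropic subspace of $\mathbb R^{2(m+l)}$, whose dimension is at most $m+l$. The functional $\dot b^j$ is nonzero on it, because $\tau$ is a regular value. Therefore the vectors $\mathcal B^*\dot y$ with $\dot b^j=0$ form a proper subspace of $\mathbb R^{m+l}$. Choose $v\ne0$ orthogonal to it and put $\mathbf n(y)=\mathcal Bv/|\mathcal Bv|$.

For fixed $\tau$, partition $\Sigma$ and $\Sigma_{j\tau}\setminus\Sigma$ into finitely many $C^1$ manifolds, on each of which the selections are $C^1$ and $(y,b(y))$ stays in one cell. The vector $\mathbf n$ is normal to these manifolds, by (3.1) in the first case and by construction in the second. Hence $\mathbf n$ is almost everywhere orthogonal to the velocity of any Lipschitz arc in $\Sigma_{j\tau}$.

We now use the theorem of Kurdyka and Parusiński [20]. It gives $M_0=M_0(N)$ such that every definable family of subsets of $\mathbb R^N$ splits into finitely many definable families with the following property: any two points $y,y'$ of a member are joined within it by an arc of length at most $M_0|y-y'|$.

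First split the family $\Sigma_{j\tau}$ into finitely many parts, on each of which $|\mathbf n-\mathbf n_0|\le\kappa/(2M_0)$. Here $\mathbf n_0$ is a constant unit vector with a $w$-component $|\mathbf n_0^\iota|\ge\kappa$. Then apply the theorem. Integration along arcs gives
$$|\langle\mathbf n_0,y-y'\rangle|\le\tfrac\kappa2|y-y'|$$
on each piece, so $|y^\iota-y'^\iota|\le(3/\kappa)|\hat y-\hat y'|$. Each piece is therefore the graph of a Lipschitz function. McShane's infimum formula extends this function definably to $\mathbb R^{N-1}$. ∎

Let $\mathcal E$ be the set of indices $e=(i,j,\tau)$. It carries the finite measure $\pi$ given by counting in $(i,j)$ and Lebesgue measure in $\tau$. Define
$$\operatorname{osc}(y,\varepsilon)=\operatorname{diam}\bigcup\{S(y')\mid y'\in Q,\ |y'-y|\le\varepsilon\}$$
for $y\in Q$, and $\operatorname{osc}(y,\varepsilon)=0$ for $y\notin Q$.

**Corollary 3.3.** *For $\varepsilon\le\varepsilon_Q$,*
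$$\operatorname{osc}(y,\varepsilon)\le\pi\{e\mid|\sigma_e(y)|\le(M+1)\varepsilon\}.\tag{3.3}$$

*Proof.* Let $b'\in S(y')$ and $b''\in S(y'')$, with $y',y''$ within $\varepsilon$ of $y\in Q$. If the segment $[y',y'']$ misses $\Sigma$, then $S$ is a continuous function on it. So in all cases the segment meets $\Sigma_{j\tau}$ for every $\tau$ between $b'^j$ and $b''^j$. Integrate in $\tau$ and sum over $j$. ∎

Put $\mathcal G=(V,D_w\mathcal H,b)$, $F(y)=\mathcal G(y,b(y))$ and $B_0(y)=D_y\mathcal G(y,b(y))$. Both $F$ and $B_0$ are continuous at points outside $\Sigma$. Let $\delta_e$ be the measure $d\hat y$ carried by the graph $\{\sigma_e=0\}$.

**Lemma 3.4.** *In the interior of $Q'$, the distributional derivative of $F$ is*
$$DF=B_0\,dy+\int_{\mathcal E}B_e\,\delta_e\,d\pi(e),\tag{3.4}$$
*where $B_e(\hat y)$ is bounded, definable in $(e,\hat y)$, and zero outside a fixed bounded set.*

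*Proof.* On lines parallel to the $k$th axis, the components of $F$ and $b$ are $C^1$ and monotone on a uniformly bounded number of intervals. So $\partial_kF$ is the sum of an integrable pointwise derivative and of the jumps along these lines.

Almost everywhere, the pointwise derivative is the $k$th column of $B_0$ plus $\sum_jD_{b^j}\mathcal G\,\partial_kb^j$. By the coarea formula, $\partial_kb^j\,dy$ is the integral in $\tau$ of surface measure on $\{b^j=\tau,\ \nabla b^j\ne0\}$, weighted by $\partial_kb^j/|\nabla b^j|$.

Jumps occur only on $\Sigma$. By the area formula they contribute surface measure on $\Sigma$, weighted by the jump and by the modulus of the $k$th component of the unit normal. Spread this term uniformly over $\tau\in[-R,R]$, with $j=1$.

Assign each point of $\Sigma_{j\tau}$ to the first graph containing it. On each graph, surface measure has a bounded definable density with respect to $d\hat y$. This gives (3.4). ∎

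Let $D_e\subset\mathbb R^{N-1}$ be the closure of the set of discontinuities of $B_e$. By definability it is a compact null set.

## 4. Local times along Lipschitz curves

An optimal trajectory depends on the whole path $w$. We therefore need estimates that hold simultaneously for all Lipschitz curves. Put $Y=(0,w):[0,1]\to\mathbb R^N$, and give the set
$$\Phi_K=\{\phi:[0,1]\to\mathbb R^N\mid\|\phi\|_{1,\infty}\le K\}$$
the uniform topology, in which it is compact.

**Lemma 4.1.** *Let $\sigma$ be a switching function with constant $M$, and let $\mathbf e$ be the unit vector of its distinguished coordinate. With probability one there are finite nonnegative measures $L^\phi$ on $[0,1]\times\mathbb R^{N-1}$, weakly continuous in $\phi\in\Phi_K+\mathbb R\mathbf e$, such that for $y=Y+\phi$ and all bounded Borel $\chi$,*
$$\int_0^1\chi(t,\hat y(t),\sigma(y(t)))\,dt=\int_{\mathbb R}\int\chi(t,\hat y,s)\,dL^{\phi-s\mathbf e}(t,\hat y)\,ds.\tag{4.1}$$
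*The function $L^\phi[0,t]:=L^\phi([0,t]\times\mathbb R^{N-1})$ is continuous in $(\phi,t)$ and vanishes at $t=0$. Moreover,*
$$\mathbb E\sup_\phi L^\phi[0,1]\le C,\tag{4.2}$$
*where $C$ depends on $\sigma$ only through $M$.*

*Proof.* The class of curves is invariant under translation along $\mathbf e$, so we may assume $\Gamma(0)=0$. Let $W=\sum W_k$ be the noise in the distinguished coordinate. Let $r_k^2=\mathrm{const}\cdot2^{-2k\beta}$ be the variance of $\sum_{i\ge k}W_i(t)$, and let $P_k$ be the centered Gaussian density with this variance. For $v\in\mathbb R^N$ put
$$s_k(t,v)=\sigma(Y(t)+v)-\sum_{i\ge k}W_i(t),\qquad X_k(t,v)=P_k(s_k(t,v)).$$
Let $\mathcal F_k$ be generated by all Gaussian coefficients except those of $W_i$, $i\ge k$. Then $s_k$ is $\mathcal F_k$-measurable and $\mathbb E[X_{k+1}\mid\mathcal F_k]=X_k$. Define
$$\int\chi\,dL_k^\phi=\int_0^1\chi(t,\hat y(t))X_k(t,\phi(t))\,dt,\qquad A_k=1+\max_{i\le k}\sup_\phi L_i^\phi[0,1].$$
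Fix a bounded Lipschitz function $\chi$ and put
$$\Delta_k(t,v)=\chi(t,\hat Y(t)+\hat v)\,(X_{k+1}-X_k)(t,v).$$
This function is bounded by $C/r_k$, and it is Lipschitz in $v$ with constant $C/r_k^2$. Below, $k$ exceeds a large deterministic number.

*Step 1: constant curves.* The set $E_k(v)=\{t\mid|s_k(t,v)|\le k^3r_k\}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, consider the integrals of $\Delta_k(\cdot,v)$ over the intersections of $E_k(v)$ with the dyadic cells of length $2^{-k}$. They are centered. Those over even cells are independent, and so are those over odd cells. By Hoeffding's inequality, for an interval $I$ made of cells,
$$\Big|\int_{I\cap E_k(v)}\Delta_k(t,v)\,dt\Big|\le\frac k{r_k}\big(2^{-k}|I\cap E_k(v)|\big)^{1/2}\tag{4.3}$$
with probability at least $1-4e^{-\kappa k^2}$.

Let $\Omega_k$ be the event that $\bar\gamma\le k$ for all components of the noise in $w$, and that (4.3) holds for all such $I$ and all $v\in2^{-k}\mathbb Z^N$ with $|v|\le2^k$. There are at most $C^k$ pairs $(I,v)$, so $\mathbb P(\Omega_k^c)\le Ce^{-\kappa k^2}$.

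On $\Omega_k$, the set $E_k(v)$ is empty if $|\hat v|\le K+N$ and $|v|>2^k$. Hence (4.3) holds for all lattice points with $|\hat v|\le K+N$. Also on $\Omega_k$,
$$\Big|\sum_{i'\ge i}W_{i'}\Big|\le Ck^2r_i\quad(i\le k+1),\qquad|Y(t)-Y(t')|\le Ck|t-t'|^\alpha.\tag{4.4}$$

*Step 2: a crude occupation bound.* On $\Omega_k$, for all $\phi$ and all $\varepsilon\ge r_k$,
$$|\{t\mid|\sigma(y(t))|\le\varepsilon\}|\le Ck^2A_k\varepsilon.\tag{4.5}$$
This is trivial for $\varepsilon\ge r_0$. Otherwise choose $i\le k$ with $r_i\le\varepsilon\le2r_i$. By (4.4), the set is covered by $Ck^2$ sets of the form $\{t\mid|s_i(t,\phi(t))-s|\le r_i\}$. Each has measure at most $Cr_iL_i^{\phi-s\mathbf e}[0,1]\le Cr_iA_k$.

*Step 3: Lipschitz curves.* By (2.10) there is $\beta'\in(\beta,1)$ with $\beta+\beta'(1-\alpha)<1$. Put $\ell=2^{-\lceil k\beta'\rceil}$, so that $2^{-k}\le\ell\le r_k\le\ell^\alpha$. Divide $[0,1]$ into blocks of length $\ell$.

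Work on $\Omega_k$ and fix $\phi$. For each block $I$ choose a lattice point $v_I$ with $|\phi-v_I|\le C\ell$ on $I$. For $t\in I$, the values of $s_k$ and $s_{k+1}$ at $v_I$ and at $\phi(t)$ differ from $\sigma(y(t))$ by at most $Ck^2r_k$. Consequently
$$I\cap E_k(v_I)\subset E:=\{t\mid|\sigma(y(t))|\le2k^3r_k\}.$$
On $I\setminus E_k(v_I)$, the Gaussian decay of $P_k$ and $P_{k+1}$ gives $|\Delta_k(t,\phi(t))|\le C2^{-k}$.

Let $n_E$ be the number of blocks meeting $E$. On these blocks $|\sigma(y)|\le Ck^3\ell^\alpha$, by (4.4). So (4.5) gives
$$|E|\le Ck^5A_kr_k,\qquad n_E\le Ck^5A_k\ell^{\alpha-1}.$$
Any interval $[0,t]$ consists of whole blocks, a part of one block made of cells, and a remainder shorter than $2^{-k}$. Replace $\phi$ by $v_I$ on $I\cap E_k(v_I)$, and use (4.3) and the Cauchy–Schwarz inequality:
$$\begin{aligned}\Big|\int_0^t\Delta_k(t',\phi(t'))\,dt'\Big|&\le\frac{C2^{-k}}{r_k}+\frac{C\ell|E|}{r_k^2}+\frac k{r_k}(2^{-k}n_E|E|)^{1/2}\\&\le Ck^6A_k\Big[\frac{2^{-k}}{r_k}+\frac\ell{r_k}+\Big(\frac{2^{-k}\ell^{\alpha-1}}{r_k}\Big)^{1/2}\Big]\le CA_k2^{-\kappa k}.\end{aligned}\tag{4.6}$$
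The last inequality follows from the choice of $\beta'$.

*Step 4: passage to the limit.* First take $\chi=1$. Let $k_0$ be the first sufficiently large index from which all $\Omega_k$ hold. Then $\mathbb P(k_0>k)\le Ce^{-\kappa k^2}$. By (4.6), $A_{k+1}\le(1+C2^{-\kappa k})A_k$ for $k\ge k_0$. Hence
$$\sup_kA_k\le CA_{k_0}\le C2^{\beta k_0},$$
and the right-hand side has bounded expectation. By (4.6) again, $L_k^\phi[0,t]$ converges uniformly in $(\phi,t)$.

Now apply (4.6) to a countable dense family of functions $\chi$. The measures $L_k^\phi$ have bounded masses and supports in one compact set. So they converge weakly, uniformly in $\phi$, to measures $L^\phi$ which satisfy (4.2) and have the stated continuity.

For continuous $\chi$ with compact support, the right-hand side of (4.1), with $L_k$ in place of $L$, equals
$$\int_0^1\int_{\mathbb R}\chi(t,\hat y(t),s)P_k(s_k(t,\phi(t))-s)\,ds\,dt.$$
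Letting $k\to\infty$ proves (4.1) for such $\chi$, and hence for all bounded Borel $\chi$. ∎

Write $L_e^\phi$ for the measures associated with $\sigma_e$. By Fubini's theorem, almost surely Lemma 4.1 holds for $\pi$-almost all $e$ and all $K$, and
$$\int_{\mathcal E}\sup_{\phi\in\Phi_K}L_e^\phi[0,1]\,d\pi(e)<\infty.\tag{4.7}$$

**Proposition 4.2.** *With probability one, for every compact $Q\subset\mathcal Y$ and every $K$ there is a bounded function $\omega$, with $\omega(0+)=0$, such that*
$$\int_I\operatorname{osc}(Y(t)+\phi(t),\varepsilon)\,dt\le\omega(|I|)\,\varepsilon\tag{4.8}$$
*for all $\phi\in\Phi_K$, all intervals $I\subset[0,1]$ and all $\varepsilon>0$. In particular, $S(Y(t)+\phi(t))$ is a singleton for almost all $t$ with $Y(t)+\phi(t)\in\mathcal Y$.*

*Proof.* It suffices to treat countably many $Q$ and $K$. For small $\varepsilon$, (3.3) and (4.1) bound the integral by
$$2(M+1)\varepsilon\int_{\mathcal E}\sup_{\phi\in\Phi_{K+1}}L_e^\phi(I\times\mathbb R^{N-1})\,d\pi(e).$$
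By uniform continuity, the integrand tends to zero with $|I|$, uniformly in the position of $I$. By (4.7) so does its integral. For the remaining $\varepsilon$, use $\operatorname{osc}\le2R$. ∎

*Bibliographical note.* For Brownian motion, suprema of local times over classes of curves were studied by Bass and Burdzy [3]. Estimate (4.8) replaces the growth of the switching function that is assumed in the theory of bang-bang controls [15, 24].

## 5. Stability and differentiability of the Hamiltonian flow

A *characteristic* for an admissible $w'$ is a solution of $\dot z\in\operatorname{co}V(y,S(y))$, $y=(z,w')$. We say that it lies in $Q$ if $y$ does.

A *$\delta$-characteristic* for $w'$ in $Q$ is a Lipschitz function $\tilde z$ such that $(\tilde z,w')\in Q$ and $\dot{\tilde z}(t)$ is a convex combination of vectors $V(y,b)$ with $y\in Q$, $b\in S(y)$. In addition, outside a set of times of measure at most $\delta$, these points must satisfy $|y-(\tilde z(t),w'(t))|\le\delta$. For example, a characteristic for $w''$ is a $\|w''-w'\|_\infty$-characteristic for $w'$.

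Let $\rho_\delta$ be a standard mollifier and put $F_\delta=\rho_\delta*F$. Let $V_\delta$ denote the first $2n$ components of $F_\delta$. Solutions of
$$\dot z=V_\delta(z,w')\tag{5.1}$$
are $\delta$-characteristics for $w'$. By the convergence theorem for convex-valued upper semicontinuous inclusions [2, Section 1.4], their limit points as $\delta\to0$ are characteristics. In particular, characteristics exist locally.

**Lemma 5.1.** *Let $w$ satisfy Proposition 4.2 and let $\|w'-w\|_{1,\infty}\le1$. Let $z$ be a characteristic and $\tilde z$ a $\delta$-characteristic for $w'$, both in $Q$ on an interval containing $t_0$. Then*
$$\|\tilde z-z\|_{1,1}\le C(|\tilde z(t_0)-z(t_0)|+\delta),$$
*where $C$ depends only on $w$ and $Q$.*

*Proof.* Extend $z$ by constants. Then $(z,w')=Y+\phi$ with $\phi\in\Phi_K$, where $K$ depends only on $Q$. For a subinterval $I$ put $\varepsilon=\max_I|\tilde z-z|$. By (4.8),
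$$\int_I|\dot{\tilde z}-\dot z|\,dt\le C(|I|+\omega(|I|))(\varepsilon+\delta)+C\delta.$$
For short $I$ the coefficient of $\varepsilon$ is at most $1/2$, and this term can be absorbed. Iterate over finitely many such intervals. ∎

Thus characteristics for $w'$ are unique forward and backward in time. Taking $Q$ to be a neighborhood of a given characteristic, we see that exact and approximate characteristics with nearby data extend to the same interval. So the flow has an open domain, is locally bi-Lipschitz in the initial value, and is locally Lipschitz in $w'$ for the norm $\|\cdot\|_\infty$.

**Lemma 5.2.** *Fix $I=[t_0,t_1]$. With probability one, for almost every initial value $z_0$ of a characteristic for $w$ on $I$, the mapping*
$$(z(t_0),w')\mapsto\Big(z,\ \int_{t_0}^{\,\cdot}F(z,w')\,dt\Big)$$
*from $\mathbb R^{2n}\times(w+W^{1,\infty})$ to the continuous functions on $I$ is strictly Fréchet differentiable at $(z_0,w)$.*

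*Proof.* Exhaust $\mathcal Y$ by countably many sets $Q=Q_z\times Q_w$. It suffices to treat one of them, with the values of $w$ in a compact subset of $\operatorname{int}Q_w$. Let $Z$ be the open set of $z_0$ whose characteristic stays in $\operatorname{int}Q_z$. Put $\phi_0=(z,0)$, extended by constants outside $I$.

*Step 1.* We claim that almost surely, for almost all $z_0\in Z$,
$$\mathcal N(z_0):=\int_{\mathcal E}L_e^{\phi_0}(I\times D_e)\,d\pi(e)=0.\tag{5.2}$$
Let $\chi_{ei}(\hat y)=(1-i\operatorname{dist}(\hat y,D_e))_+$ and
$$\Theta_{ik}(y)=\frac k2\int_{\mathcal E}\chi_{ei}(\hat y)\,\mathbf 1\{|\sigma_e(y)|\le1/k\}\,d\pi(e).$$
The number $\kappa_i=\int\Theta_{ik}\,dy$ does not depend on $k$, and it tends to zero as $i\to\infty$. By (4.1), weak continuity and Fatou's lemma,
$$\mathcal N(z_0)\le\liminf_k\int_I\Theta_{ik}(z(t),w(t))\,dt.$$
The mappings $z_0\mapsto z(t)$ have uniformly Lipschitz inverses, by Lemma 5.1. Hence
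$$\int_Z\mathcal N\,dz_0\le C(w)\,\Xi_i,\qquad\Xi_i:=\liminf_k\int_I\int_{\mathbb R^{2n}}\Theta_{ik}(z,w(t))\,dz\,dt.$$
The variables $w(t)$ have uniformly bounded densities, so $\mathbb E\,\Xi_i\le C\kappa_i$. Thus $\inf_i\Xi_i=0$ almost surely, which proves (5.2).

*Step 2.* Let (5.2) hold, and let $\phi\in\Phi_K$ be close to $\phi_0$. For a vector $\hat v$ with zero distinguished coordinate, apply (4.1) to the curve $\phi-\hat v$ and the function $\mathbf 1_{[t_0,t]}B_e(\hat y)\rho_\delta(\hat v+s\mathbf e)$. Integrating in $\hat v$ and using (3.4), we obtain
$$\begin{aligned}\int_{t_0}^tDF_\delta(Y+\phi)\,dt'={}&\int_{t_0}^t(\rho_\delta*B_0)(Y+\phi)\,dt'\\&+\int_{\mathcal E}\int_{\mathbb R^N}\rho_\delta(v)\int_{[t_0,t]\times\mathbb R^{N-1}}B_e\,dL_e^{\phi-v}\,dv\,d\pi(e).\end{aligned}\tag{5.3}$$
Let $\delta\to0$ and $\phi\to\phi_0$. The first term converges uniformly in $t$, because $B_0$ is continuous at $Y(t)+\phi_0(t)$ for a.a. $t$.

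For almost every $e$, the function $B_e$ is continuous $L_e^{\phi_0}$-almost everywhere over $I$, by (5.2). So the innermost integral converges. It does so uniformly in $t$, since the functions $L_e^\phi[0,\cdot]$ are equicontinuous. By (4.7), the expression (5.3) converges uniformly to a continuous matrix function $A(t)$ of bounded variation.

*Step 3.* Take two data $(z_i(t_0),w_i)$ tending to $(z_0,w)$, at mutual distance $\varepsilon$. Put $\phi_i=(z_i,w_i-w)$ and $\Delta\phi=\phi_1-\phi_2$. By Lemma 5.1, $\|\Delta\phi\|_{1,1}\le C\varepsilon$. The function $F$ is continuous at $Y(t)+\phi_i(t)$ for a.a. $t$. Therefore
$$\begin{aligned}\int_{t_0}^t[F(Y+\phi_1)-F(Y+\phi_2)]\,dt'&=\lim_{\delta\to0}\int_0^1\int_{t_0}^tDF_\delta(Y+\phi_2+s\Delta\phi)\Delta\phi\,dt'\,ds\\&=\int_{t_0}^tdA\,\Delta\phi+o(\varepsilon),\end{aligned}$$
uniformly in $t$. The last equality follows from Step 2 and integration by parts.

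The first $2n$ rows show that $z_1-z_2$ solves a fixed linear Stieltjes integral equation, up to a uniform error $o(\varepsilon)$. Since $A$ is continuous and of bounded variation, this equation has a bounded solution operator. This proves strict differentiability of $z$, and the same formula then gives it for the integral of $F$. ∎

*Bibliographical note.* Regularization of differential equations along a fixed irregular path is due to Davie [9] and to Catellier and Gubinelli [8]. It was formulated in terms of prevalence in [16]. For merely bounded fields, those results need noise at least as rough as Brownian motion. Here Lemma 3.2 allows all exponents below one.

## 6. Reduction of the state constraints

For a continuous scalar function $d$, let
$$T_K(d)=\{t\in[0,1]\mid d(s)\ge d(t)-K|s-t|\ \text{for all }s\in[0,1]\}.$$
By the triangle inequality,
$$\text{every minimizer of }s\mapsto d(s)+K|t-s|\text{ belongs to }T_K(d).\tag{6.1}$$
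The minimum is at most $d(t)$. Hence, for each $t$ there is $s\in T_K(d)$ such that every $(K-1)$-Lipschitz function $\chi$ satisfies
$$d(t)-\chi(t)\ge d(s)-\chi(s)+|t-s|.\tag{6.2}$$
Thus the inequality $\chi\le d$ need only be checked on $T_K(d)$, and it can be active only there.

**Lemma 6.1.** *Let $d=d_0+W$ with $d_0$ continuous. With probability one, $T_K(d)$ is finite for every $K$.*

*Proof.* Fix $K$ and $k\ge1$, and put $\delta=2^{-k}$. Let $n_k$ be the largest cardinality of a subset of $T_K(d)$ with mutual distances at least $4\delta$. Then $n_k$ increases to the cardinality of $T_K(d)$. For $0\le i\le2^k$ define subsets of $[0,1]$ by
$$I_i=\{|t-i\delta|\le\delta/2\},\quad J_i=\{|t-i\delta|\le\delta\},\quad R_i=\{\delta\le|t-i\delta|\le5\delta\}.$$
Call $i$ *occupied* if $J_i$ meets $T_K(d)$. Call it a *fork* if both $I_i$ and $R_i$ do. There are at most $Cn_k$ occupied indices.

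From a $2\delta$-separated subset of $T_K(d)$, remove each point whose right neighbor is closer than $4\delta$. The remaining set is $4\delta$-separated, and the removed points give distinct forks. Hence
$$n_{k+1}\le n_k+\#\{\text{forks}\}.\tag{6.3}$$

Condition on all coefficients except $\gamma=\gamma_{ki}$. We make two observations.

First, at a fork $|\min_{I_i}d-\min_{R_i}d|\le6K\delta$. The second minimum does not depend on $\gamma$, while the first increases with slope at least $\varsigma\delta^\beta/\sqrt2$. So the values of $\gamma$ giving a fork form a set of diameter at most $C\delta^{1-\beta}$.

Second, an occupied index stays occupied when $\gamma$ decreases. Indeed, let $t\in J_i\cap T_K(d)$, and let $d'\le d$ agree with $d$ outside $J_i$. For $s\notin J_i$ we have $d'(s)+K|t-s|\ge d(t)\ge d'(t)$. So the minimum in (6.1) for $d'$ is attained in $J_i$.

Suppose that some $\gamma_0\in[-k,k]$ gives a fork, and let $P$ be the standard Gaussian density. By the first observation, the conditional probability of a fork with $|\gamma|\le k$ is at most $C\delta^{1-\beta}P(\gamma_0)$. By the second, the conditional probability that $i$ is occupied is at least
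$$\int_{\gamma_0-1/k}^{\gamma_0}P(s)\,ds\ge\kappa P(\gamma_0)/k.$$
In all cases, therefore,
$$\mathbb P(i\text{ is a fork})\le Ck\delta^{1-\beta}\,\mathbb P(i\text{ is occupied})+2e^{-k^2/2}.$$
Summing over $i$ and using (6.3), we get
$$\mathbb En_{k+1}\le(1+Ck2^{-k(1-\beta)})\,\mathbb En_k+C2^ke^{-k^2/2}.$$
Thus $\sup_k\mathbb En_k<\infty$. It remains to let $K$ run through the integers. ∎

For the random parameter put $\mathcal T_K=\{(i,t)\mid t\in T_K(d^i)\}$ and $\mathcal T=\bigcup_K\mathcal T_K$. By (6.2), the contact set of each extremal of $(\mathrm O)_h$ lies in some $\mathcal T_K$, so it is finite. Hence $z$ is piecewise Lipschitz, and by Proposition 4.2 the extremal is ordinary.

*Bibliographical note.* The set $T_K(d)$ is the contact set of the Lipschitz minorant of $d$. For Brownian motion with linear drift, Abramson and Evans [1] showed that it is discrete, using its regenerative structure. Varying one coefficient at a time resembles the isolation arguments of [4].

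## 7. Regularity of the shooting equation

Let $T\subset\{1,\dots,q\}\times[0,1]$ be finite. Given
$$\eta=\big(z(0-),\varrho,(\mu_{it})_{(i,t)\in T}\big),$$
let $\mu$ be the measure with masses $\mu_{it}$, of either sign. Solve (2.6) with $\lambda=1$ and parameter $w'$, where $\|w'-w\|_{1,\infty}\le1$. The solution consists of characteristics, called its *subarcs*, separated by jumps of $p$. Put
$$\Psi_T(\eta,w')=\Big(\xi(\mathbf x),\ (-p(0-),p(1+))-\nabla\psi(\mathbf x)-D\xi(\mathbf x)^*\varrho,\ (g^i(x(t)))_{(i,t)\in T}\Big).$$
By Lemma 5.1, this mapping is defined on an open set and is locally Lipschitz for $|\eta|+\|w'\|_\infty$. An extremal of $(\mathrm O)_h$ with contact set $T$ solves the square system
$$\Psi_T(\eta,w)=h_T:=\big(a,c,(d^i(t))_{(i,t)\in T}\big).\tag{7.1}$$

**Lemma 7.1.** *Let $w$ satisfy Proposition 4.2. Let $\zeta_1,\zeta_2$ solve (2.6)–(2.7) with $\lambda=1$ for parameters $h_1,h_2$, where $\|w_1-w\|_{1,\infty}\le1$. Suppose that both measures are carried by $T$, and that both states satisfy (2.4) with equality on $T$. Write $\Delta h=h_2-h_1$, and similarly for the other variables. If $\varepsilon=\|\Delta h\|_\infty+\|\Delta z\|_\infty+\|\Delta\dot x\|_1$ is small, then*
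$$\Delta J=\int_0^1D_w\mathcal H(y_1,b_1)\Delta w\,dt-\int\langle\Delta d,d\mu_1\rangle-\langle\varrho_1,\Delta a\rangle+\langle\mathbf x_1,\Delta c\rangle+O(\varepsilon^2),\tag{7.2}$$
*where $S(y_1(t))=\{b_1(t)\}$ for a.a. $t$.*

*Proof.* The selection $b$ is piecewise $C^1$ on each segment $[y_1(t),y_2(t)]$. By (3.1) and (4.8),
$$\int_0^1\Delta H\,dt=\int_0^1\langle\nabla_y\mathcal H(y_1,b_1),\Delta y\rangle\,dt+O(\varepsilon^2).$$
Insert this in (2.9). The terms linear in $\Delta p$ cancel, and $\int\langle\Delta p,\Delta\dot x\rangle dt=O(\varepsilon^2)$. By (2.6),
$$\int_0^1(D_x\mathcal H\,\Delta x-\langle p_1,\Delta\dot x\rangle)\,dt=-\langle p_1,\Delta x\rangle\big|_{0-}^{1+}-\int\langle Dg(x_1)\Delta x,d\mu_1\rangle.$$
Now use (2.7), together with $D\xi\,\Delta\mathbf x=\Delta a+O(\varepsilon^2)$ and $Dg\,\Delta x=\Delta d+O(\varepsilon^2)$ on $T$. ∎

Call $\eta$ *regular* if three conditions hold:

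- each subarc satisfies (5.2), so that $\Psi_T$ is strictly differentiable at $(\eta,w)$;
- all masses are nonzero;
- $D_\eta\Psi_T(\eta,w)$ is invertible.

**Proposition 7.2.** *With probability one, every extremal of $(\mathrm O)_h$ gives a regular solution of (7.1), with $T$ its contact set, and distinct extremals have distinct costs.*

*Proof.* *Step 1: fixed times.* Fix a finite set $T^*$ and regard $h_{T^*}$ as a free vector. Almost surely, Lemma 5.2 holds on all intervals whose endpoints are $0$, $1$ or times of $T^*$.

Let $T\subset T^*$. For fixed masses, the initial value of each subarc is a locally bi-Lipschitz function of $z(0-)$. Hence the first two conditions of regularity fail only on a null set of $\eta$. A locally Lipschitz mapping between spaces of equal dimension sends null sets to null sets. By the area formula, it also sends its critical points to a null set. So for almost all $h_{T^*}$, all solutions of (7.1), for all $T\subset T^*$, are regular.

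Near a regular point, $\Psi_T(\cdot,w)$ has a Lipschitz inverse. Countably many such branches cover all regular points. By Lemma 7.1, the cost along a branch is a $C^1$ function of $h_{T^*}$ with gradient $(-\varrho,\mathbf x,-\mu)$, where $\mu$ is extended by zero to $T^*$.

This gradient determines $p(0-)$ by (2.7), and then the whole solution by Lemma 5.1. So wherever two branches give different solutions, the difference of their costs has nonzero gradient. It therefore vanishes there only on a null set. Thus, for almost all $h_{T^*}$, distinct solutions have distinct costs.

*Step 2: random times.* The countable set $\mathcal T$ does not change when a Lipschitz function is added to $d$. For each $k\ge1$ it is therefore determined by the levels $\ge k$ of the noise in $d$. Condition on these levels.

Let $T^*\subset\mathcal T$ be finite, with distinct times more than $2^{2-k}$ apart. The contributions of level $k-1$ to the values $d^i(t)$, $(i,t)\in T^*$, are independent nondegenerate Gaussian variables. Hence $h_{T^*}$ has a density and is independent of $w$. Almost surely it avoids the null sets of Step 1.

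Fubini's theorem is applicable here. Indeed, the flow is a Borel function of all variables, being the limit of the flows of (5.1), and (5.2) is a Borel condition. So the exceptional sets are projections of Borel sets, and hence universally measurable.

There are countably many pairs $(k,T^*)$, and each finite subset of $\mathcal T$ qualifies for large $k$. The contact sets of any two extremals lie in such a subset. ∎

*Bibliographical note.* Shooting was used for sensitivity analysis in [23], under assumptions on the junction structure. Step 1 follows the pattern of [27], with the area formula in place of Sard's theorem.

## 8. Lipschitz stability and differentiability of extremals

Neighborhoods of extremals will be measured by the weak distance
$$\operatorname{dist}(\zeta,\zeta')=\|x-x'\|_\infty+|\varrho-\varrho'|+\|\mu-\mu'\|_*.$$
Estimates will be given for the stronger quantity
$$\|\zeta-\zeta'\|=\|x-x'\|_{1,1}+\|p-p'\|_1+|\varrho-\varrho'|+\|\mu-\mu'\|_*+\int_0^1\operatorname{diam}\big(S(y)\cup S(y')\big)\,dt.$$
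For ordinary extremals the last term is $\|(u,\nu)-(u',\nu')\|_1$.

**Theorem 8.1.** *Assume (I)–(III). With probability one, every extremal $\zeta$ of $(\mathrm O)_h$ is ordinary and has a finite contact set, each point of which carries a positive mass. Moreover, there are $\varepsilon_0,\varepsilon_1,C>0$, depending on $h$ and $\zeta$, such that:*

(i) *If $\|h'-h\|_\infty\le\varepsilon_1$, then every extremal $\zeta'$ of $(\mathrm O)_{h'}$ with $\operatorname{dist}(\zeta',\zeta)\le\varepsilon_0$ satisfies*
$$\|\zeta'-\zeta\|\le C\|h'-h\|_\infty.\tag{8.1}$$

(ii) *If $\|h'-h\|_{1,\infty}\le\varepsilon_1$, there is exactly one such extremal $\zeta_{h'}$. It is ordinary and has the same contact set as $\zeta$. For any two such parameters,*
$$\|\zeta_{h'}-\zeta_{h''}\|\le C\|h'-h''\|_\infty.\tag{8.2}$$

(iii) *With respect to $\|\cdot\|_{1,\infty}$, the following are strictly Fréchet differentiable at $h$: the vector $\varrho$, the masses, and, in the uniform norm, the functions $x$, $p$ and $t\mapsto\int_0^t(u,\nu)\,dt'$. The cost $J(\zeta_{h'},h')$ is Fréchet differentiable near $h$ and twice Fréchet differentiable at $h$.*

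*Proof.* The first assertion follows from Section 6 and Proposition 7.2. Let $T$ be the contact set and $\eta$ the shooting vector of $\zeta$.

For small $\varepsilon_0,\varepsilon_1$, the states $x'$ in (i) lie in a fixed compact subset of $\mathcal X$. By (2.5) and Gronwall's inequality, the $p'$ are uniformly bounded. Fix a large $Q$, and an integer $K$ such that $g^i(x')$ is $(K-2)$-Lipschitz for all trajectories in $Q$. Shrinking $\varepsilon_0,\varepsilon_1$, we may assume that $\|x'-x\|_\infty\le\varepsilon_0$ implies
$$d^i(s)-g^i(x'(s))>\varepsilon_1\quad\text{for }(i,s)\in\mathcal T_K\setminus T.\tag{8.3}$$

(i) Put $\varepsilon=\|h'-h\|_\infty$ and let $(i,t)$ be a contact point of $\zeta'$. By (6.2), there is $(i,s)\in\mathcal T_K$ with
$$\varepsilon\ge d^i(t)-g^i(x'(t))\ge d^i(s)-g^i(x'(s))+|t-s|\ge-\varepsilon+|t-s|.$$
Therefore, by (8.3),
$$(i,s)\in T,\qquad|t-s|\le2\varepsilon,\qquad|d^i(s)-g^i(x'(s))|\le\varepsilon.\tag{8.4}$$
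For $(i,s)\in T$ let $\mu'_{is}$ be the mass of $\mu'^i$ on $[s-2\varepsilon,s+2\varepsilon]$. Testing with a fixed Lipschitz cutoff gives $|\mu'_{is}-\mu_{is}|\le C\varepsilon_0$, so $\mu'_{is}>0$. Hence the last inequality in (8.4) holds at every point of $T$. The vector $\eta'=(z'(0-),\varrho',(\mu'_{is}))$ is close to $\eta$.

Define $\tilde z=(x',\tilde p)$ from (2.6) for $\zeta'$ by keeping $z'(0-)$ and the term $v'\,dt$, and moving each mass $\mu'_{is}$ to the time $s$. Then $|\tilde p-p'|\le C\varepsilon$ at $1+$ and outside the $2\varepsilon$-neighborhoods of the times of $T$. Between these times, $\tilde z$ is therefore a $C\varepsilon$-characteristic for $w$.

Apply Lemma 5.1 on the successive subarcs. It shows that $\tilde z$ is uniformly within $C\varepsilon$ of the exact solution with data $(\eta',w)$. By (2.7) and (8.4),
$$|\Psi_T(\eta',w)-\Psi_T(\eta,w)|\le C\varepsilon.$$
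Since $\eta$ is regular, $|\eta'-\eta|\le C\varepsilon$. A second application of Lemma 5.1 gives
$$\|\tilde z-z\|_\infty+\|\dot x'-\dot x\|_1\le C\varepsilon.\tag{8.5}$$
So $|y'-y|\le C\varepsilon$ outside a set of measure $C\varepsilon$. The last term of $\|\zeta'-\zeta\|$ is now bounded by (4.8) on each subarc, and the term $\|\mu'-\mu\|_*$ by (8.4). This proves (8.1).

Note also that if $d'-d$ is $1$-Lipschitz, we can apply (6.2) to $g^i(x')-(d'^i-d^i)$. The contact set of $\zeta'$ then lies in $\mathcal T_K$, so it equals $T$, and $\tilde z=z'$.

(ii) By the implicit function theorem for strictly differentiable mappings, the equation $\Psi_T(\eta',w')=h'_T$ has a unique solution near $\eta$, and this solution is strictly differentiable at $h$. Its masses are positive. By (8.3) and (6.2) its state satisfies (2.4) for $d'$, so it is an extremal. It is ordinary by Proposition 4.2. By the preceding remark, every extremal near $\zeta$ solves the same equation, which gives uniqueness.

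The local inverses of $\Psi_T(\cdot,w')$ are uniformly Lipschitz. Hence
$$|\eta'-\eta''|\le C|\Psi_T(\eta',w')-\Psi_T(\eta'',w')|\le C\|h'-h''\|_\infty.$$
Lemma 5.1 and (4.8) now give (8.2), and the same bound for $\|z'-z''\|_\infty$.

(iii) The first assertion follows from Lemma 5.2 and the chain rule. By Lemma 7.1, the cost is differentiable near $h$, with derivative given by (7.2). After integration by parts, this derivative is a bounded linear function of $\varrho$, $\mathbf x$, the masses and $t\mapsto\int_0^tD_w\mathcal H\,dt'$. All of these are differentiable at $h$, again by Lemma 5.2. ∎

*Bibliographical note.* Estimate (8.1) is a form of strong metric subregularity [19]. The use of one norm for the neighborhood and another for the estimate, as in (ii), follows Quincampoix and Veliov [24]. Assertion (iii) corresponds to Corollaries 8.2 and 8.3 of [21].

## 9. Global solutions

To pass from extremals to solutions we use two conditions.

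**(B1)** (*Feasibility and boundedness*) The relaxed problem for $h$ is feasible. For $\|h'-h\|_\infty$ small, all feasible relaxed trajectories lie in one compact subset of $\mathcal X$.

**(B2)** (*Normality*) $(\mathrm O)_h$ has no abnormal extremal.

**Theorem 9.1.** *Assume (I)–(III). With probability one, (B1) and (B2) imply the following.*

(i) *$(\mathrm O)_h$ has finitely many extremals and exactly one solution. This solution is given by an extremal $\zeta$.*

(ii) *For $\|h'-h\|_\infty$ small, the relaxed problem for $h'$ has a solution. Each of its solutions is the state of an extremal satisfying (8.1).*

(iii) *For $\|h'-h\|_{1,\infty}$ small, $(\mathrm O)_{h'}$ has exactly one solution, given by $\zeta_{h'}$.*

*Proof.* Let $\|h_k-h\|_\infty\to0$, and take an extremal or an abnormal extremal for each $h_k$. Rescale the multipliers so that $\lambda_k$, $|\varrho_k|$ and the total mass of $\mu_k$ add up to one. By (B1) and (2.5), the $x_k$ are uniformly Lipschitz and the $p_k$ are bounded in the norm of bounded variation.

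Along a subsequence, $x_k$ converges uniformly, $p_k$ almost everywhere, and $\mu_k$ and $v_k$ weakly\*. By the convergence theorem [2], the limit solves (2.6)–(2.8) for $h$. By (B2) it has $\lambda>0$. Hence for $h'$ near $h$ there is no abnormal extremal, and each extremal is close, in the distance dist, to an extremal for $h$.

Taking $h_k=h$ shows that the set of extremals for $h$ is compact. By (8.1) it is discrete, hence finite. By (B1) and Filippov's theorem, the relaxed problem has a solution. By Proposition 7.2, this solution is the state of the unique extremal $\zeta$ of least cost.

This extremal is ordinary, so it solves $(\mathrm O)_h$. Any other solution is also a relaxed solution, so it has the same state. By (2.9), its control minimizes $\varphi+\langle p,f\rangle$ almost everywhere, and therefore it is the same control. This proves (i).

Let $\varepsilon=\|h'-h\|_\infty$ be small. We construct a feasible relaxed trajectory for $h'$ with cost at most $J(\zeta,h)+C\varepsilon$. Put $h''=(w',d-\varepsilon,a',c')$, where $\varepsilon$ is subtracted from each component. Define $\Psi^\delta$ in the same way as $\Psi_T$, with (5.1) in place of the characteristic inclusion.

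The mapping $\Psi^\delta$ is continuous near $\eta$. By Lemma 5.1 it differs from $\Psi_T(\cdot,w)$ by at most $C(\varepsilon+\delta)$. Hence
$$\eta'\mapsto\eta'-D_\eta\Psi_T(\eta,w)^{-1}\big(\Psi^\delta(\eta')-h''_T\big)$$
maps a ball of radius $C(\varepsilon+\delta)$ about $\eta$ into itself, and it has a fixed point by Brouwer's theorem.

Let $\delta\to0$. We obtain a solution of (2.6)–(2.7) for $h''$, within $C\varepsilon$ of $\zeta$, with $g^i(x(t))=d^i(t)-\varepsilon$ on $T$. By (8.3) and (6.2) it is an extremal for $h''$. Its state is feasible for the relaxed problem for $h'$, because $d-\varepsilon\le d'$. By (8.1) and (2.9), its cost is as claimed.

So the relaxed problem for $h'$ has solutions. Each comes from an extremal near one of the finitely many extremals for $h$, and by (8.1) the two costs differ by at most $C\varepsilon$. The upper bound just proved excludes all of them except $\zeta$. This gives (ii). In case (iii) the extremal is $\zeta_{h'}$, which is ordinary, and we conclude as in (i). ∎

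Although coercivity was not assumed, a global form of it follows.

**Corollary 9.2.** *In the situation of Theorem 9.1, let $(x,u)$ be the solution and $J^0$ its cost. Suppose that a block $w^1$ of $w$ enters only through a term $\langle w^1,u\rangle$ in $\varphi$. Then there is $\kappa>0$ such that every feasible pair $(x',u')$ has cost at least $J^0+\kappa\|u'-u\|_1^2$.*

*Proof.* Add $\Delta w^1=-\varepsilon(u'-u)/|u'-u|$ to $w^1$, with value zero where $u'=u$. By Theorem 9.1(ii), (8.5) and the remark following it, Lemma 7.1 applies to the perturbed relaxed solution. The perturbed optimal value is therefore at least $J^0+\int\langle\Delta w^1,u\rangle dt-C\varepsilon^2$.

Since $(x',u')$ remains feasible, its original cost is at least $J^0+\varepsilon\|u'-u\|_1-C\varepsilon^2$. Feasible controls are uniformly bounded, so we may take $\varepsilon$ to be a small fixed multiple of $\|u'-u\|_1$. ∎

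Without pure state constraints, normality can also be derived.

**Proposition 9.3.** *Let $q=0$ and $\xi(\mathbf x)=(x(0),\xi_1(x(1)))$. If $\xi_1$ is absent, (B2) always holds. In general, (B2) holds with probability one if (III) is also satisfied by $\mathcal H_0$ and $S_0$ at all points with $p\ne0$.*

The last condition holds if $w$ contains a summand of $\theta$ and the entries of a matrix $E$ which enters only through a term $Eu$ in $f$.

*Proof.* For an abnormal extremal, $p(1)=D\xi_1^*\varrho_1$, and $|\dot p|\le C|p|$ by (2.5). If $p(1)=0$, then $p\equiv0$ and $\varrho=0$, which is excluded. So $p$ never vanishes, and we may rescale to $|\varrho_1|=1$.

Sections 3 and 4 and Lemma 5.1 apply to $\mathcal H_0$ on the open set $\{p\ne0\}$. Almost surely, then, $x(0)$ is a locally Lipschitz function of $(x(1),\varrho_1)$. Hence $a$ lies in a locally Lipschitz image of a manifold of dimension $n'-1$. This image is a null set determined by $w$, while $a$ has a density and is independent of $w$. ∎

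## 10. Necessity of rough parameters and of the $L^1$ norm

In this section $h$ is deterministic. Let $\mathcal X=(-2,2)$ and $G=\{w\in\mathbb R^4\mid|w|<1/2\}$. Let $U_1$ be either $\{-1,1\}$ or $[-1,1]$. Consider the problem:

$(\mathrm E)_h$ Minimize $\int_0^1(w^1u^1+(1+w^2)u^2)\,dt+\langle c,\mathbf x\rangle$ subject to
$$\dot x=u^1,\quad x(0)=a,\quad u\in U_1\times[-3,3],\quad x+w^3\le u^2,\quad-x+w^4\le u^2.$$

Assumptions (I)–(III) hold, and so do (B1) and (B2) for small $h$. Put $\bar x=(w^4-w^3)/2$ and $v=x-\bar x$. The best choice of $u^2$ is $|v|+(w^3+w^4)/2$.

**Proposition 10.1.** *There is $\delta>0$ with the following properties.*

(i) *If $U_1=\{-1,1\}$, then $(\mathrm E)_h$ has no solution for any $h$ with $\|h\|_{1,\infty}<\delta$.*

(ii) *If $U_1=[-1,1]$, then at every such $h$ the estimate $\|u'-u\|_1\le C\|h'-h\|_\infty$ for solutions fails.*

(iii) *If $U_1=[-1,1]$, $w$ is continuous and $\|h\|_\infty<\delta$, then every solution violates the linear independence condition (A1) of [21].*

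*Proof.* For Lipschitz $w$, integration by parts turns the cost into
$$\mathrm{const}+\int_0^1\big((1+w^2)|v|-\dot w^1v\big)\,dt+(w^1(1)+c^2)v(1).$$
The relaxed problem minimizes this over $|\dot x|\le1$, $x(0)=a$. Comparison with $x\equiv a$ gives $\|v\|_1\le C\delta$ for a minimizer. Since $v$ is $2$-Lipschitz, $\|v\|_\infty\le1/8$ for small $\delta$.

Truncate $v$ so that $|v(t)|\le\frac12(|t-\frac12|-\frac14)_+$. This preserves feasibility and both endpoints. It strictly lowers the cost unless it leaves $v$ unchanged. Hence every relaxed solution has $\dot x=\dot{\bar x}$ on $[1/4,3/4]$.

In case (i), zigzag approximation shows that the infimum equals the relaxed minimum. It is not attained, because $|\dot{\bar x}|<1$.

In case (ii), add $\delta'k^{-1}\sin kt$ to $w^4$, with $\delta'>0$ small and fixed. As $k\to\infty$ this tends to zero uniformly, while the change of $u^1$ in $L^1$ does not.

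For (iii), suppose that $v>0$ on $[0,1]$. Then $\dot p=-(1+w^2)$ and $p(1)=c^2$. So $p+w^1>0$ and $\dot x=-1$ on $[0,1/2]$, which gives $v(1/2)<0$, a contradiction. The case $v<0$ is symmetric, so $v$ has a zero. Near it, both mixed constraints are arbitrarily close to being active on a set of positive measure, and their gradients in $u$ are equal. ∎

Thus Theorem 9.1 fails on an open set of Lipschitz parameters. By (iii), the theorem also applies on open sets of continuous parameters where the conditions of [21] never hold.

Finally, $L^1$ cannot be replaced in (8.2) by $L^s$ with $s>1$. Minimize $\int_0^1wu\,dt+\langle c,\mathbf x\rangle$ subject to $\dot x=u$, $x(0)=a$, $|u|\le1$. Whenever $w+c^2\ne0$ almost everywhere, the solution is $u=-\operatorname{sign}(w+c^2)$. So $\|\Delta u\|_s^s=2^{s-1}\|\Delta u\|_1$ for $1<s<\infty$. A Lipschitz estimate in $L^s$ would make $u$ locally constant in $c^2$. This is false when $w+c^2$ is continuous and changes sign.

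## 11. Conclusion

Theorems 8.1 and 9.1 and Section 10 give the principal result.

**Theorem 11.1.** *Assume (I)–(III). Let $0\le\alpha<1$, and let $h_0$ be a parameter with $w_0\in C^\alpha$ (bounded and measurable if $\alpha=0$). Let $h$ be the random parameter of Definition 2.1, with any amplitude $\varsigma>0$. With probability one, if $h$ is admissible, then:*

(i) *Every normal extremal $\zeta$ of $(\mathrm O)_h$ is ordinary and isolated. It touches the state constraints at finitely many times, with positive masses.*

(ii) *For all $h'$ uniformly close to $h$, every extremal $\zeta'$ of $(\mathrm O)_{h'}$ near $\zeta$ satisfies $\|\zeta'-\zeta\|\le C\|h'-h\|_\infty$.*

(iii) *For $\|h'-h\|_{1,\infty}$ small, there is exactly one such extremal. It satisfies the Lipschitz estimate (8.2) and is strictly Fréchet differentiable at $h$ in the sense of Theorem 8.1(iii). Its cost is twice Fréchet differentiable at $h$.*

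(iv) *If (B1) and (B2) hold, then $(\mathrm O)_h$ has exactly one global solution. Assertion (ii) then applies to all relaxed solutions for $h'$, and (iii) to the unique solution of $(\mathrm O)_{h'}$.*

*There are problems satisfying (I)–(III), (B1) and (B2) for which (iv) fails on an open set of Lipschitz parameters. The $L^1$ norm of the control in (8.2) cannot be replaced by any $L^s$ norm with $s>1$.*

Since $\varsigma$ is arbitrary, parameters with properties (i)–(iv) lie arbitrarily close, in $C^\alpha$, to every admissible reference parameter of this class. The theorem says nothing about one given smooth problem, where singular arcs and boundary arcs may occur and conditions like those of [21] remain necessary tools.

Three questions are left open. First, the constants are random, and we have not estimated their growth as $\varsigma\to0$. Such estimates would be needed to use the perturbation as a numerical regularization. Second, we do not know whether definability can be replaced by $C^\infty$ smoothness. Third, normality has been shown to be generic only in the setting of Proposition 9.3. With pure state constraints it remains a hypothesis of assertion (iv).
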